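# How Many Gaussian Kernels Does the MKL-$L_{0/1}$-SVM Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how sparse the kernel combination in the MKL-$L_{0/1}$-SVM of Zhu and Shi can be guaranteed to be when the candidates are isotropic Gaussian kernels. For a regularization parameter $C>1$ and an even sample size $m\ge6$, every weight vector on any $m-1$ distinct bandwidths is the unique optimal one for some data set in $\mathbb R^{m-1}$, while $m-1$ kernels always suffice.

For approximate solutions, fix $C>0$ and let $\Lambda\ge1$ bound the logarithm of the ratio of the extreme bandwidths. In unrestricted dimension, the worst-case number of kernels needed to come within a factor $A\in[2,m]$ of the optimum has order $\Lambda\log(1+\sqrt{m/A}/\Lambda)$. In dimension $n$, for fixed $A>1$ and $\Lambda\ge3\log\log m$, it has order $\Lambda\min\{\sqrt n,\log(1+\sqrt m/\Lambda)\}$.

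## 1. Introduction

The support vector machine (SVM) of Cortes and Vapnik (1995) builds a classifier from data $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i=1,\dots,m$, by balancing the norm of a decision function against a loss. The $(0,1)$ loss counts the points that violate the margin. Optimality conditions and ADMM solvers for this loss were given by Wang et al. (2021) in the linear case and by Lin, Yao and Liu (2023) for one kernel.

Zhu and Shi (2023) extended the model to multiple kernel learning (MKL), where a convex combination of candidate kernels is optimized as well. One advantage they put forward is that the combination is sparse. Their solver keeps a single Gaussian kernel out of ten on four of their six data sets. We ask how far this observation can be turned into a guarantee.

The closest earlier results are upper bounds for general kernels. Micchelli and Pontil (2005) and Argyriou, Micchelli and Pontil (2005) showed that an optimal combination can be formed from $m+2$ and $m+1$ kernels, respectively. For the square loss, Jin, Yang and Mahdavi (2013) reach an additive error $2R^2/(k-1)$ with $k$ kernels, where $R$ is the sum of the norms of the optimal components. They also obtain a geometric rate under a condition on the dependence among the kernels. Koltchinskii and Yuan (2010) treat the different question of adapting statistically to a sparse target.

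Our contributions are the following. All of them concern isotropic Gaussian kernels, and $\Lambda\ge1$ bounds $\log(\sigma_{\max}/\sigma_{\min})$ for their bandwidths.

- **Exact minimizers.** For $C>1$ and even $m\ge6$, the worst-case number of kernels is exactly $m-1$. Any weights on any $m-1$ bandwidths occur as the unique optimum in dimension $m-1$ (Theorem 3).
- **Approximate minimizers.** For fixed $C$, unrestricted dimension and a factor $A\in[2,m]$, the number has order $\Lambda\log(1+\sqrt{m/A}/\Lambda)$ (Theorems 6 and 13). A factor 2 thus requires order $\log m$ kernels when $\Lambda$ is fixed, and order $\sqrt m$ when the bandwidths are arbitrary.
- **Prescribed dimension.** For fixed $C$ and $A>1$, and $\Lambda\ge3\log\log m$, the number has order $\Lambda\min\{\sqrt n,\log(1+\sqrt m/\Lambda)\}$ (Theorems 10 and 13).

The lower bounds are properties of the optimization problem, so no change of solver avoids them.

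Several ingredients are classical. Orthogonal configurations go back to Schoenberg (1938), and the polynomials in Lemma 8 are of Bernstein–Szegő type (Szegő, 1939). The upper bounds use greedy matching (see Reingold and Tarjan, 1981) and the quadrature approach to short exponential sums (see Beylkin and Monzón, 2005).

Section 2 formulates the question and Section 3 treats global minimizers. Sections 4 and 5 prove the lower and upper bounds for approximate minimizers, and Section 6 concludes.

### Notation

We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, $D_y=\operatorname{diag}(y)$, and $\mathsf T_p$ for the Chebyshev polynomial of degree $p$. We set
$$F_\Lambda(r)=\Lambda\log(1+r/\Lambda),\qquad \psi(t)=\min\{t,1/t\}.$$
The function $F_\Lambda(r)$ is concave in $r$, increasing in $r$ and $\Lambda$, and at most $r$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on their subscripts.

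## 2. Problem Formulation

We first recall the optimization problem and then express its margin in terms of signed measures.

### 2.1 The Number of Kernels

Write the Gaussian kernel of bandwidth $\sigma$ as $\kappa_t(x,x')=e^{-t\|x-x'\|^2}$ with $t=1/(2\sigma^2)$. Let $\mathbb H_t$ be its reproducing kernel Hilbert space. The candidates have distinct parameters $t_1,\dots,t_L$, and their *spread* is $\log(\sigma_{\max}/\sigma_{\min})$.

The $m\ge2$ data points are always distinct. The kernel matrices $K_\ell$ are therefore positive definite, as Zhu and Shi assume. With $\mathcal K(d)=\sum_\ell d_\ell K_\ell$, their problem is to minimize
$$J(w,d,b)=\tfrac12w^\top\mathcal K(d)w+C\,\|(\mathbf 1-D_y\mathcal K(d)w-by)_+\|_0 \tag{1}$$
over $w\in\mathbb R^m$, $b\in\mathbb R$ and $d$ in the probability simplex.

The decision function is $f+b$, where $f=\sum_\ell f_\ell$ and $f_\ell=d_\ell\sum_iw_i\kappa_{t_\ell}(\cdot,x_i)$. The second term of (1) counts the *errors*, meaning the points with $y_i(f(x_i)+b)<1$. A kernel is *active* if $d_\ell>0$.

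Let $J^*$ be the minimum of (1), and $J_k$ the minimum with at most $k$ active kernels. Taking $w=0$ gives $J_1\le Cm$. If $J\le Cm$, then $|f|\le\sqrt{2Cm}$, so we may restrict $|b|$ to at most $1+\sqrt{2Cm}$. The minima then exist by compactness and lower semicontinuity.

**Definition 1.** For $\Lambda\ge1$ and $A>1$, let $k^*(m,n,\Lambda,A)$ be the least $k\ge1$ such that $J_k\le AJ^*$ for all sets of $m$ labelled points in $\mathbb R^n$ and all finite candidate families of spread at most $\Lambda$. We write $n=\infty$ when the dimension is unrestricted.

We shall use Descartes' rule: a nontrivial real combination of $k$ functions $s\mapsto e^{-ts}$ with distinct $t$ has at most $k-1$ real zeros. In particular, a square matrix $(e^{-t_\ell s_c})$ with distinct $t_\ell$ and distinct $s_c$ is invertible.

### 2.2 Margins and Signed Measures

For a finite signed measure $\mu$, put
$$Q_\mu(t)=\iint\kappa_t\,d\mu\,d\mu,\qquad q_\mu(t)=\sqrt{Q_\mu(t)}.$$
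The number $q_\mu(t)$ is the norm of $\int\kappa_t(\cdot,x)\,d\mu(x)$ in $\mathbb H_t$. It is a translation-invariant seminorm in $\mu$, bounded by the mass of $|\mu|$.

For a labelled set $X$ containing both labels, let $\mathcal M(X)$ consist of the differences $\mu_+-\mu_-$, where $\mu_\pm$ is a probability measure on the points labelled $\pm1$. The next lemma collects standard facts.

**Lemma 2.**

1. Given functions $f_\ell\in\mathbb H_{t_\ell}$ for a nonempty subfamily of the kernels, some $(w,d)$ using only that subfamily has the same values as $\sum_\ell f_\ell$ on the data, and $w^\top\mathcal K(d)w\le(\sum_\ell\|f_\ell\|)^2$.
2. Every feasible point satisfies $(\sum_\ell\|f_\ell\|)^2\le w^\top\mathcal K(d)w$. If it has no error on $X$, then $\sum_\ell\|f_\ell\|q_\mu(t_\ell)\ge2$ for all $\mu\in\mathcal M(X)$.
3. Let $T\subset\{t_1,\dots,t_L\}$ satisfy $\max_{t\in T}q_\mu(t)\ge2/R$ for all $\mu\in\mathcal M(X)$. Then some feasible point using only $T$ has no error on $X$ and has $w^\top\mathcal K(d)w\le R^2$.

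*Proof.* For (1), take $d_\ell$ proportional to $\|f_\ell\|$, or $w=0$ if all $f_\ell$ vanish. The squared norm of $\sum f_\ell$ for the combined kernel is at most $\sum\|f_\ell\|^2/d_\ell$. Now project onto the span of the kernel sections at the data.

Both claims in (2) follow from Cauchy–Schwarz, the second because $\int f\,d\mu=\int(f+b)\,d\mu\ge2$.

For (3), the function $\sum_\ell d_\ell Q_\mu(t_\ell)$ is linear in $d$ and convex in $\mu$. The minimax theorem gives $d$ supported on $T$ for which it is at least $4/R^2$ on $\mathcal M(X)$. The convex hulls of the two classes in feature space are thus at distance at least $2/R$. The perpendicular bisector of their nearest points gives the required decision function. ∎

## 3. Sparsity of Global Minimizers

The first assertion below is the usual Carathéodory argument. The second shows that Gaussian kernels allow no improvement of it, whatever their bandwidths.

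**Theorem 3.**

1. Problem (1) always has a global minimizer with at most $m-1$ active kernels.
2. Let $C>1$ and let $m\ge6$ be even. Take any $L\le m-1$ Gaussian kernels and any $d^*$ in the simplex. There are $m$ labelled points in $\mathbb R^{m-1}$ for which (1) has a unique global minimizer, and its weight vector is $d^*$. All $K_\ell$ can be made arbitrarily close to the identity.

*Proof.* Take a global minimizer and put $g_\ell=f_\ell/\|f_\ell\|$ for its nonzero components. Minimize $\sum a_\ell$ over $a\ge0$, subject to $\sum a_\ell g_\ell-f$ being constant on the data. This linear program has $m-1$ equations, so it has an optimal solution with at most $m-1$ nonzero entries. Lemma 2 and a shift of $b$ give the first assertion.

For the second assertion, add kernels of weight zero so that $L=m-1$, and order them as $t_1<\dots<t_L$. Let $m=2h$. The indices $1,\dots,h$ have label $+1$, and $1',\dots,h'$ have label $-1$.

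*Step 1: cancelling pairs.* In the complete graph on the indices, consider the pairs of edges
$$\big(\{c,c+1\},\{c,1'\}\big),\qquad\big(\{c',(c+1)'\},\{c',h\}\big)\qquad(1\le c<h),$$
followed by an $L$-th pair $(\{1,3\},\{1,2'\})$. All $2L$ edges are distinct. In each pair the first edge joins equal labels and the second joins opposite labels.

For edge values $\xi_{ij}\ge0$, let $E_\ell$ have zero diagonal and off-diagonal entries $y_iy_j\xi_{ij}^{t_\ell}$. Give both edges of the $c$-th pair the value $a_c$, where the $a_c$ are distinct and positive. Give all other edges the value zero. Then
$$E_\ell\mathbf 1=\sum_{c=1}^La_c^{t_\ell}v_c,$$
where $v_L=e_3-e_{2'}$ and $v_1,\dots,v_{L-1}$ are the vectors $e_{c+1}-e_{1'}$ and $e_{(c+1)'}-e_h$.

The latter are the edge vectors of a tree on all indices except $1$. Hence they and $y$ are linearly independent. The matrix $(a_c^{t_\ell})_{c,\ell<L}$ is invertible, so for small enough $a_L$,
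$$E_1\mathbf 1,\dots,E_{L-1}\mathbf 1,\ y\quad\text{are linearly independent.} \tag{2}$$

*Step 2: the data.* Let $S$ be large. Replace the zero edge values by $1/S$, and let the first edge of pair $c$ have a variable value $\xi_c$ near $a_c$. The squared distances
$$\|x_i-x_j\|^2=S-\log\xi_{ij}=S+O(\log S)$$
are a small relative perturbation of those of a regular simplex. They are therefore realized in $\mathbb R^{m-1}$. With $\varepsilon_\ell=e^{-t_\ell S}$, we have $D_yK_\ell D_y=I+\varepsilon_\ell E_\ell$.

Define $(\alpha,b^*)$ by
$$\Big(I+\sum_\ell d^*_\ell\varepsilon_\ell E_\ell\Big)\alpha+b^*y=\mathbf 1,\qquad y^\top\alpha=0. \tag{3}$$
As $S\to\infty$, $\alpha$ tends to $\mathbf 1$ in $C^1$ as a function of $\xi$ near $a$. Hence the map $\xi\mapsto(\alpha^\top E_\ell\alpha)_\ell$ tends in $C^1$ to
$$\xi\mapsto\Big(2\sum_c(\xi_c^{t_\ell}-a_c^{t_\ell})\Big)_\ell .$$
This limit vanishes at $a$, where its Jacobian $(2t_\ell a_c^{t_\ell-1})$ is invertible. For large $S$ we can therefore choose $\xi=\xi(S)\to a$ with $\alpha^\top E_\ell\alpha=0$ for every $\ell$. All entries of $\alpha$ are then positive.

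*Step 3: optimality and uniqueness.* Put $w^*=D_y\alpha$. By (3), the point $(w^*,d^*,b^*)$ has no error, and for every $d$ in the simplex,
$$w^{*\top}\mathcal K(d)w^*=\|\alpha\|^2=\mathbf 1^\top\alpha .$$
Let $(w,d,b)$ be any point without errors. Summing its margin inequalities with weights $\alpha_i$ gives
$$\|\alpha\|^2\le w^{*\top}\mathcal K(d)w\le\|\alpha\|\,(w^\top\mathcal K(d)w)^{1/2}.$$
Thus $J\ge\|\alpha\|^2/2$. Equality forces $w=w^*$ and all margins to equal 1. In that case, subtracting (3) shows that
$$\sum_\ell(d_\ell-d_\ell^*)\varepsilon_\ell E_\ell\alpha\in\mathbb Ry .$$
By (2), $|d_\ell-d_\ell^*|=O(\varepsilon_L/\varepsilon_\ell)|d_L-d_L^*|$ for $\ell<L$. The ratios $\varepsilon_L/\varepsilon_\ell$ tend to zero, and the differences $d_\ell-d_\ell^*$ sum to zero. So $d=d^*$ for large $S$, and then $b=b^*$.

Finally, suppose a point has $r\ge1$ errors. At least $h-r$ of the pairs $(i,i')$ satisfy $f(x_i)-f(x_{i'})\ge2$, so $\sum_if(x_i)^2\ge2(h-r)$. Since $\mathcal K(d)\to I$ uniformly,
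$$J\ge h-r+Cr-o(1)\ge h+C-1-o(1).$$
This exceeds $\|\alpha\|^2/2=h+o(1)$ for large $S$. ∎

## 4. Lower Bounds for Approximate Minimizers

In Theorem 3, discarding a kernel changes the objective very little. We now construct data for which sparsity is expensive.

### 4.1 Unrestricted Dimension

Put $c_0=\min\{C,1/2\}$.

**Lemma 4.** Let $0<s_0<\dots<s_N$ with $1\le N<m$. Divide the indices into groups $0,\dots,N$, each of size at least $\lfloor m/(N+1)\rfloor$. For $i$ in group $a$, put $x_i=\sqrt{s_a}\,e_i\in\mathbb R^m$ and $y_i=(-1)^a$. Then, for any Gaussian candidates and $k\le N$,
$$J_k\ge c_0m\,\frac{N-k}{8N}.$$
If $h(s)=b+\sum_\ell c_\ell e^{-t_\ell s}$ satisfies $(-1)^ah(s_a)\ge1$ for all $a$, then $J^*\le\frac12(\sum_\ell|c_\ell|)^2$.

*Proof.* The second claim is Lemma 2(1) with $f_\ell=c_\ell\kappa_{t_\ell}(\cdot,0)$.

For the first, let $v_\ell$ have entries $e^{-t_\ell\|x_i\|^2}$. By orthogonality,
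$$\mathcal K(d)=\sum_\ell d_\ell v_\ell v_\ell^\top+\Delta,$$
where $\Delta$ is diagonal and $0\preceq\Delta\preceq I$. A point with at most $k$ active kernels therefore has
$$f(x_i)+b=g(\|x_i\|^2)+(\Delta w)_i,$$
where $g$ is a constant plus a combination of at most $k$ exponentials. Also $\|\Delta w\|^2\le w^\top\Delta w\le w^\top\mathcal K(d)w$.

Call group $a$ bad if $(-1)^ag(s_a)\le0$. Two consecutive groups that are not bad enclose a zero of $g$. By Descartes' rule, at least $(N-k)/2$ groups are bad; if $g\equiv0$, all are.

Each point of a bad group is an error or has $|(\Delta w)_i|\ge1$, so it contributes at least $c_0$ to $J$. Each group has at least $m/(4N)$ points. ∎

**Remark 5.** Fix any $L\ge2$ Gaussian kernels, for instance the ten used by Zhu and Shi. Take $N=L$ and solve $h(s_a)=(-1)^a$. Then $J^*$ stays bounded as $m$ grows, whereas $J_{L-1}\ge c_0m/(8L)$.

In their ADMM, a kernel outside the working set receives weight zero and keeps its nonpositive multiplier, so it never returns. On these data, a single such removal would cost a factor proportional to $m$.

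**Theorem 6.** For $\Lambda\ge1$ and $2\le A\le m$,
$$k^*(m,\infty,\Lambda,A)\gtrsim_C F_\Lambda\big(\sqrt{m/A}\big).$$

*Proof.* For integers $p,G\ge1$, and with $z=e^{-s}$, define
$$\varphi(s)=\big(\tfrac{16}3z(1-z)\big)^p\,\mathsf T_p(4z-2),\qquad h(s)=2\sum_{j=0}^{G-1}\varphi(100^js).$$
We use three properties of $\varphi$.

- As a polynomial in $z$ it has exponents between $p$ and $3p$, and only nonnegative real roots. The sum of its absolute coefficients is thus its modulus at $z=-1$, which is $(32/3)^p\mathsf T_p(6)\le128^p$.
- It takes alternating values of modulus at least 1 at $p+1$ points of $I=[\log\frac43,\log4]$.
- It satisfies $|\varphi(s)|\le(22\min\{s,e^{-s}\})^p$ for $s>0$. Hence $\sum_{j\in\mathbb Z\setminus\{0\}}|\varphi(100^js)|<1/2$ on $I$.

So $h$ takes alternating values of modulus at least 1 at $p+1$ points of each of the disjoint intervals $100^{-j}I$, $0\le j<G$. Deleting at most one point at each junction leaves an alternating sequence of at least $N+1$ points, where $N=Gp$.

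Take the exponents of $h$ as candidates and apply Lemma 4 to $h$ or $-h$. This gives
$$J^*\le2(128^pG)^2,\qquad J_k\ge c_0m/16\quad\text{for }k\le N/2 .$$
The spread is at most $\frac12\log(3\cdot100^{G-1})$, which is at most $\Lambda$ when $G\le\lceil\Lambda/3\rceil$.

Put $r=\frac16\sqrt{c_0m/A}$. If $r<128$, the claim follows from $k^*\ge1$. Otherwise take
$$G=\min\{\lceil\Lambda/3\rceil,\lfloor r/128\rfloor\},\qquad p=\lfloor\log_{128}(r/G)\rfloor .$$
Then $N\le r<m$ and $AJ^*\le c_0m/18$, so $k^*>N/2$.

If $G=\lfloor r/128\rfloor$, then $N\ge r/256\ge F_\Lambda(r)/256$. Otherwise $\Lambda/3\le G\le\Lambda$ and $1+r/G\le e^{10p}$, so $N\ge F_\Lambda(r)/30$. Concavity of $F_\Lambda$ completes the proof. ∎

### 4.2 Prescribed Dimension

In low dimension the rank-one structure of Lemma 4 is lost. We replace orthogonal vectors by points on spheres, and then repeat the resulting configuration at many scales. Below, $c_1\ge128$ is an absolute constant fixed by the proof of Lemma 8.

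**Definition 7.** Let $R\ge4$. A labelled set $X\subset\mathbb R^n$ is an *$(R,k_0,\delta)$-block* if the following hold.

- **(B1)** $|X|\le R^7$ and $\operatorname{diam}X\le R$. Some $g(x)=b+\sum_\ell c_\ell e^{-t_\ell\|x\|^2}$ with $\sum_\ell|c_\ell|\le R$ and $0<t_\ell\le R$ has margin at least 1 on $X$.
- **(B2)** For every $T\subset(0,\infty)$ with $|T|<k_0$, there is $\mu\in\mathcal M(X)$ with
$$R^2Q_\mu(t)\le c_1\delta\quad(t\in T),\qquad R^2Q_\mu(t)\le c_1\big(\psi(t)+1/R\big)\quad(t>0).$$

The spread of the block is that of the kernels in $g$.

The points $0$ and $e_1$, labelled $+1$ and $-1$, form a $(4,1,\delta)$-block of spread zero for every $\delta$. Indeed, one can take $g=4e^{-\|x\|^2}-3$, and $Q_\mu\le2$.

**Lemma 8.** Let $0<\delta\le1/324$, let $N$ be a sufficiently large integer depending only on $\delta$, and let $n\ge N^2/\delta$. Then $\mathbb R^n$ contains a $(\mathsf T_N(3),\delta^2N,\delta)$-block of spread at most $\frac32\log N$.

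*Proof.* Put $R=\mathsf T_N(3)$. This is an integer between $\lambda^N/2$ and $\lambda^N$, where $\lambda=3+\sqrt8$.

*Step 1: the points.* Let $\nu$ be uniform on the unit sphere, and let $\hat\nu$ be the empirical measure of $R^6$ independent samples. By rotation invariance,
$$0\le Q_{\hat\nu-\nu}(t)=Q_{\hat\nu}(t)-Q_\nu(t),$$
and this has expectation at most $R^{-6}$.

Consider the $R^3$ values $t\ge0$ at which $Q_\nu$ equals $1,1-R^{-3},\dots,R^{-3}$. For some sample of distinct points, the sum of $Q_{\hat\nu-\nu}$ over these values is at most $R^{-3}$. Both $Q_{\hat\nu}$ and $Q_\nu$ decrease in $t$, so
$$\sup_tQ_{\hat\nu-\nu}(t)\le2R^{-3}. \tag{4}$$
Let $X$ consist of this sample dilated by $\sqrt s$ and labelled $(-1)^s$, for $s=1,\dots,N$.

*Step 2: property (B1).* Let $c_0',\dots,c_N'$ be the values at $-1$ of the Lagrange basis polynomials for the nodes $z_\ell=\cos^2(\ell\pi/2N)$. Then $\sum_\ell c_\ell'z_\ell^s=(-1)^s$ for $1\le s\le N$. The $c_\ell'$ alternate in sign and $\mathsf T_N(2z_\ell-1)=(-1)^\ell$, so $\sum|c_\ell'|=|\mathsf T_N(-3)|=R$.

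The node $z_0=1$ supplies the intercept, and $z_N=0$ contributes nothing. The other nodes give $t_\ell=-\log z_\ell\in[N^{-2},N]$. This proves (B1) and the bound on the spread.

*Step 3: a polynomial that is small on $T$.* Let $|T|<\delta^2N$. We use the substitution $z=(1+\omega)^2/(4\omega)$. It maps the unit circle onto $[0,1]$ and the punctured open disc onto $\mathbb C\setminus[0,1]$.

Let $E$ be the union of the arcs of angular radius $1/(\delta N)$ about the points $\omega$ corresponding to $z=e^{-t}$, $t\in T$. It is symmetric under conjugation and has normalized length at most $\delta$. Put
$$\Psi(\omega)=\frac1\delta\int_E\frac{e^{i\theta}+\omega}{e^{i\theta}-\omega}\,\frac{d\theta}{2\pi}.$$
In the disc, $1/(1+\Psi)$ has positive real part and modulus at most 1. Its value at zero is at least $1/2$. Its boundary modulus is at most $\delta$ almost everywhere on $E$.

Let $u$ be its Fejér mean of degree at most $N-1$. The Fejér kernel is nonnegative and at most $\pi^2/(N\theta^2)$ for $|\theta|\le\pi$. Its mass outside $|\theta|\le1/(\delta N)$ is therefore at most $\pi\delta$. It follows that $u$ is a real polynomial with $\operatorname{Re}u>0$ and $|u|\le1$ in the open disc, $u(0)\ge1/2$, and $|u|\le5\delta$ at the centres of the arcs.

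Set $O(\omega)=(1-\omega^2)u(\omega)$ and
$$P_0(z)=\omega^{-N}O(\omega)+\omega^NO(1/\omega).$$
This is a real polynomial in $z$ of degree at most $N$, vanishing at 0 and 1. Since $u$ is real and has no zero in the open disc, $|\omega^{N-1}u(1/\omega)|\le|u(\omega)|$ for $|\omega|\le1$. So the second summand has modulus at most $|\omega|^{N-1}$ times that of the first. Hence all zeros of $P_0$ lie in $[0,1]$, and its coefficients alternate weakly in sign.

The point $z=-1$ corresponds to $\omega=-1/\lambda$. There Harnack's inequality gives $\operatorname{Re}u\ge0.35$, so
$$|P_0(-1)|\ge0.35\,\lambda^N(1-\lambda^{-2})(1-\lambda^{1-N})\ge R/4 .$$
Write $P=2P_0/P_0(-1)=\sum_{s=1}^N\pi_sz^s$. Then $(-1)^s\pi_s\ge0$, $\sum\pi_s=0$ and $\sum|\pi_s|=2$. Since $|1-\omega^2|=4|\omega||z(1-z)|^{1/2}$, we also have
$$|P(z)|\le64R^{-1}|\omega|^{-N}|z(1-z)|^{1/2}|u(\omega)|\qquad(0<|\omega|\le1). \tag{5}$$
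In particular, $|P(e^{-t})|\le160\delta/R$ for $t\in T$.

*Step 4: a complex estimate.* Let $z=e^{-t(1+\zeta)}=e^{-\alpha-i\theta}$ with $|\zeta|\le1/2$. Then $\alpha\ge t/2$ and $|\theta|\le t|\zeta|$. From $|1-z|^2\le(1-|z|)^2+|z|\theta^2$ we get
$$\cosh\log\frac1{|\omega|}=|z|+|1-z|\le1+\frac{\theta^2}{2(e^\alpha-1)}\le1+4|\zeta|^2 .$$
Hence $|\omega|^{-1}\le e^{3|\zeta|}$. Also $|z(1-z)|\le2\psi(t)$, so (5) gives
$$|P(e^{-t(1+\zeta)})|\le100R^{-1}\sqrt{\psi(t)}\,e^{3N|\zeta|}. \tag{6}$$
Expand $P(e^{-t(1+\zeta)})=\sum_ja_j\zeta^j$. Then $a_j=\sum_s\pi_se^{-ts}(-ts)^j/j!$, so $\sum_j|a_j|\le2$. Cauchy's estimate on $|\zeta|=j/(2N)$ yields
$$|a_j|\le100R^{-1}\sqrt{\psi(t)}\,(9N/j)^j\qquad(1\le j\le N). \tag{7}$$

*Step 5: property (B2).* Let $\mu_0$ put signed mass $\pi_s$ uniformly on the sphere of radius $\sqrt s$. With $(n/2)_j$ the rising factorial, we have
$$\iint e^{r\langle x,x'\rangle}d\nu\,d\nu=\sum_j\frac{(r^2/4)^j}{j!\,(n/2)_j}.$$
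Substituting $r=2t\sqrt{ss'}$ and summing over $s,s'$ gives
$$Q_{\mu_0}(t)=\sum_{j\ge0}\gamma_ja_j^2,\qquad\gamma_j=\frac{j!}{(n/2)_j}.$$
The $\gamma_j$ are nonincreasing, and $\gamma_j\le(2j/n)^j$.

By (7), the terms $1\le j\le N$ sum to at most $10^4R^{-2}\psi(t)\sum_{j\ge1}(162\delta)^j$. The terms $j>N$ sum to at most $4(2/N)^N\le R^{-3}$ for large $N$.

Replace each sphere by its sample to obtain $\mu\in\mathcal M(X)$. By (4), $Q_\mu\le2Q_{\mu_0}+16R^{-3}$. Consequently,
$$R^2Q_\mu(t)\le2R^2P(e^{-t})^2+10^7\delta\psi(t)+18/R .$$
Take $N$ so large that $1/R\le\delta$. The bound on $T$ from Step 3, and (6) at $\zeta=0$, now give (B2) with an absolute constant $c_1$. ∎

The $(0,1)$ loss permits a classifier to discard the points that carry $\mu$. The next lemma uses many translates of a block to make this too expensive.

**Lemma 9.** For $A>1$ and $C>0$ there are $\delta\in(0,1/324]$ and $\beta\ge2$ with the following property. Suppose $\mathbb R^n$ contains an $(R,k_0,\delta)$-block of spread $\Lambda_0$, and the integer $G\ge1$ satisfies
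$$m\ge2G^2R^9/\delta,\qquad\Lambda\ge\Lambda_0+(G-1)\log\beta .$$
Then $k^*(m,n,\Lambda,A)\ge k_0G/4$.

*Proof.* Choose $\delta<\min\{C/(64A),1/(48Ac_1)\}$. Then choose $\beta$ with $4\sum_{i\ge0}\beta^{-(2i+1)/10}\le\delta$.

*The data.* Let $H=\lceil GR^2/\delta\rceil$. Let $\tilde X$ be the union of the translates $X+i\eta e_1$, $1\le i\le H$, where $\eta\in[1/(2HR^2),1/(HR^2)]$ is chosen to make them disjoint. The function $g$ in (B1) has Lipschitz constant at most $R^{3/2}\le R^2/2$. Its margin on $\tilde X$ is thus at least $1/2$.

Form clusters $p_j+\beta^{-j}\tilde X$ for $1\le j\le G$, and take the candidates $t_\ell\beta^{2j}$. Place the centres $p_j$ so far apart that:

- every candidate kernel is at most $\delta/(4G^2R^2)$ between different clusters;
- the function $4b+4\sum_j(g-b)(\beta^j(x-p_j))$ has margin greater than 1 on all clusters.

There are at most $2G^2R^9/\delta$ points. Add further points where this function has margin greater than 1, until there are $m$. Lemma 2 gives $J^*\le8G^2R^2$.

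*Good clusters.* Suppose a feasible point has $J\le AJ^*$ and fewer than $k_0G/4$ active kernels. It has at most $8AG^2R^2/C\le GH/8$ errors.

Call cluster $j$ good if at least $H/2$ of its translates contain no error, and fewer than $k_0$ active parameters lie in $W_j=[\beta^{2j-1},\beta^{2j+1})$. Each condition fails for at most $G/4$ clusters, so at least $G/2$ are good.

For a good $j$, apply (B2) to the active parameters in $W_j$ divided by $\beta^{2j}$, obtaining $\mu$. Let $\rho$ be uniform on the shifts of the error-free translates. The seminorm property gives $Q_{\mu*\rho}\le\min\{Q_\mu,4Q_\rho\}$.

Since $\mu$ is an average of differences of two point masses, $Q_\mu(t)\le2tR^2$. Moreover,
$$Q_\rho(t)\le\frac2H\sum_{i\in\mathbb Z}e^{-t\eta^2i^2}\le\frac2H+\frac{8R^2}{\sqrt t}.$$
Together these give $R^2Q_{\mu*\rho}\le32R^4\psi^{1/2}+8R^2/H$. We use this when $\psi<R^{-10}$ and (B2) otherwise, to obtain
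$$R^2Q_{\mu*\rho}(t)\le2c_1\psi(t)^{1/10}+8R^2/H. \tag{8}$$

*The contradiction.* Let $\mu_j$ be the image of $\mu*\rho$ in cluster $j$, so that $Q_{\mu_j}(t)=Q_{\mu*\rho}(t\beta^{-2j})$. Sum over the good clusters and fix an active $t$. The contributions to $R^2Q_{\sum\mu_j}(t)$ are at most:

- $c_1\delta$ from the cluster with $t\in W_j$, by (B2);
- $c_1\delta+8\delta$ from the other clusters, by (8) and the choice of $\beta$ and $H$;
- $\delta$ from the cross terms.

The total is at most $3c_1\delta$. The average $\bar\mu$ of the $\mu_j$ is supported on points without error, and $Q_{\bar\mu}(t)\le12c_1\delta/(GR)^2$ for all active $t$. Lemma 2(2) gives
$$4\le2AJ^*\cdot\frac{12c_1\delta}{G^2R^2}\le192Ac_1\delta<4,$$
which is impossible. ∎

**Theorem 10.** Let $A>1$ and $\Gamma=\min\{\sqrt n,\log(1+\sqrt m/\Lambda)\}$. If $\Lambda\ge\max\{1,3\log\Gamma\}$, then
$$k^*(m,n,\Lambda,A)\gtrsim_{A,C}\Lambda\Gamma .$$

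*Proof.* Take $\delta,\beta$ from Lemma 9, and let $\Gamma_0$ be a large constant depending on $A$ and $C$.

*Case 1: $\Gamma\le\Gamma_0$.* Apply Lemma 9 to the two-point block, with $G$ the integer part of a small multiple of $\min\{\Lambda,\sqrt m\}$. Together with $k^*\ge1$, this gives $k^*\gtrsim_{A,C}\min\{\Lambda,\sqrt m\}$. That suffices, since $\Lambda\Gamma\le\min\{\Gamma_0\Lambda,\sqrt m\}$.

*Case 2: $\Gamma>\Gamma_0$.* Put
$$c=\min\{\sqrt\delta,\ 1/16,\ 1/(2\log\beta)\},\qquad N=\lfloor c\Gamma\rfloor,\qquad G=\lceil c\Lambda\rceil\le\Lambda .$$
Lemma 8 applies, and $\frac32\log N+(G-1)\log\beta\le\Lambda$. Also $R^9\le e^{16N}\le e^\Gamma\le2\sqrt m/\Lambda$. Since $\sqrt m/\Lambda\ge e^{\Gamma_0}-1$, for large $\Gamma_0$ we have
$$2G^2R^9/\delta\le4\Lambda\sqrt m/\delta\le m .$$
Lemma 9 now gives $k^*\ge\delta^2NG/4\gtrsim_{A,C}\Lambda\Gamma$. ∎

## 5. Matching Upper Bounds

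In this section we show that the bounds of Section 4 are tight. The main step is that the oscillations of $q_\mu$ over all dyadic intervals have a bounded sum, regardless of dimension and sample size.

**Lemma 11.** For every finite labelled set $X$ and $\mu\in\mathcal M(X)$, there are $U_j,M_j\ge0$, $j\in\mathbb Z$, with $\sum_jM_j\le71$, such that the entire function $Q_\mu$ satisfies
$$|Q_\mu(z)-U_j^2|\le M_j(U_j+M_j)\qquad\text{for }|z-\tfrac32 2^j|\le2^j. \tag{9}$$
Consequently, $|q_\mu(t)-U_j|\le2M_j$ on $[2^j,2^{j+1}]$.

*Proof.* Repeatedly take the closest pair of oppositely labelled points that still carry mass, and remove the smaller mass from both. This writes
$$\mu=\sum_ap_a(\delta_{x_a}-\delta_{x_a'}),\qquad\sum_ap_a=1 .$$
With $r_a=\|x_a-x_a'\|>0$, the greedy rule ensures that
$$\|x_a-x_c'\|\ge\min\{r_a,r_c\}. \tag{10}$$

Fix $\tau=2^j$. Call a pair *short* if $\tau r_a^2<1$, and *long* otherwise. Define
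$$S_j=\sum_{\rm short}p_a\sqrt\tau\,r_a,\qquad\nu_j=\sum_{\rm long}p_a(\delta_{x_a}+\delta_{x_a'}),$$
$$U_j=q_{\nu_j}(\tau/4),\qquad V_j=q_{\nu_j}(2\tau)\le U_j,\qquad M_j=10S_j+6(U_j-V_j).$$
A geometric series gives $\sum_jS_j\le(1-2^{-1/2})^{-1}<3.5$.

The measures $\nu_j$ increase with $j$, vanish for very negative $j$, and have mass at most 2. By the triangle inequality,
$$U_j-V_j\le U_j-U_{j+3}+\operatorname{mass}(\nu_{j+3}-\nu_j).$$
Telescoping gives $\sum_j(U_j-V_j)\le6$. Hence $\sum_jM_j\le71$.

On the disc in (9) we have $\operatorname{Re}z\ge\tau/2$, $|z|\le5\tau/2$ and $|z-\tau/4|\le9\tau/4$. We split $Q_\mu(z)$ into three parts.

- *Long with long.* Consider two atoms at squared distance $s$ whose signs have product $\epsilon$. If $\epsilon=-1$, then $\tau s\ge1$ by (10). For either sign,
$$|\epsilon e^{-zs}-e^{-\tau s/4}|\le e^{-\tau s/4}\min\{2,9\tau s/4\}\le3(e^{-\tau s/4}-e^{-2\tau s}).$$
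So this part differs from $U_j^2$ by at most $3(U_j^2-V_j^2)\le6U_j(U_j-V_j)$.
- *Short with long.* We have $\|\nabla_xe^{-z\|x-x'\|^2}\|\le5\sqrt\tau\,\kappa_{\tau/4}(x,x')$. Also $\int\kappa_{\tau/4}(x,\cdot)\,d\nu_j\le U_j$ for every $x$. Integrating along the short segments bounds the two cross terms together by $10S_jU_j$.
- *Short with short.* Mixed derivatives in unit directions of $x$ and $x'$ are at most $2|z|+4|z|^2\sup_sse^{-\tau s/2}\le24\tau$. So this part has modulus at most $24S_j^2$.

Adding these estimates proves (9). For the last claim, divide (9) by $q_\mu+U_j$ if this exceeds $M_j$. Otherwise $|q_\mu-U_j|\le M_j$ directly. ∎

**Theorem 12.** Suppose the candidates have spread at most $\Lambda$, where $\Lambda\ge1$. Let $0<\varepsilon<1$, and take a feasible point with $w^\top\mathcal K(d)w\le R^2$. Then some feasible point has no new errors, has squared norm at most $R^2/(1-\varepsilon)^2$, and has at most
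$$1+29F_\Lambda(400R/\varepsilon)$$
active kernels.

*Proof.* Let $X$ be the set of points without error. If $X$ lacks one of the labels, take $w=0$ and $b=\pm1$. Otherwise let $\pi$ be the probability measure with mass proportional to $\|f_\ell\|$ at $t_\ell$. By Lemma 2(2),
$$\int q_\mu\,d\pi\ge2/R\qquad\text{for all }\mu\in\mathcal M(X).$$
Put $\eta=\varepsilon/(400R)$, $I_j=[2^j,2^{j+1})$ and $\pi_j=\pi(I_j)$. We select a set $T$ of atoms of $\pi$, independently of $\mu$.

*Intervals with $\pi_j\ge\eta$.* Let $D=\lceil2\log_2(\pi_j/\eta)\rceil$. By Carathéodory's theorem, some probability measure on at most $D+1$ atoms in $I_j$ has the same moments up to order $D$ as $\pi(\cdot\mid I_j)$. Put those atoms in $T$.

Let $a^2$ be the mean of $Q_\mu$ under $\pi(\cdot\mid I_j)$, and $\tilde a^2$ its mean under the new measure, with $a,\tilde a\ge0$. By (9), the degree-$D$ Taylor polynomial at the centre of $I_j$ approximates $Q_\mu$ on $I_j$ within $2^{-D}M_j(U_j+M_j)$. Since $U_j\le\tilde a+2M_j$,
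$$a^2\le\tilde a^2+2^{1-D}M_j(\tilde a+3M_j)\le\big(\tilde a+3\cdot2^{-D/2}M_j\big)^2 .$$
Therefore
$$\int_{I_j}q_\mu\,d\pi\le\pi_ja\le\pi_j\max_Tq_\mu+3\eta M_j .$$

*Intervals with $0<\pi_j<\eta$.* List these in increasing order and cut the list into groups, closing a group when its mass reaches $\eta$. Every group has mass below $2\eta$. Put one atom of each group in $T$.

If a group extends from $I_{j_1}$ to $I_{j_2}$, then $q_\mu$ oscillates on it by at most $4\sum_{j=j_1}^{j_2}M_j$, by Lemma 11. These index ranges are disjoint for different groups.

Combining both kinds of intervals,
$$\frac2R\le\int q_\mu\,d\pi\le\max_Tq_\mu+11\eta\sum_jM_j\le\max_Tq_\mu+\frac{2\varepsilon}R .$$
Lemma 2(3) supplies the required point.

It remains to count $T$. An interval of the first kind contributes $D+1\le4\log_2(1+\pi_j/\eta)$ atoms. The groups contribute at most $1+\sum\pi_j/\eta$, summed over intervals of the second kind, and $x\le\log_2(1+x)$ on $[0,1]$. At most $5\Lambda$ intervals carry mass, so concavity gives
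$$|T|\le1+4\sum_j\log_2(1+\pi_j/\eta)\le1+29F_\Lambda(1/\eta).\qquad∎$$

**Theorem 13.** Let $m\ge2$ and $\Lambda\ge1$.

1. For $2\le A\le m$,
$$k^*(m,\infty,\Lambda,A)\asymp_C\Lambda\log\Big(1+\frac{\sqrt{m/A}}\Lambda\Big).$$
2. For $A>1$, $n\ge1$ and $\Lambda\ge3\log\log m$,
$$k^*(m,n,\Lambda,A)\asymp_{A,C}\Lambda\min\Big\{\sqrt n,\ \log\Big(1+\frac{\sqrt m}\Lambda\Big)\Big\}.$$
The upper bound does not need the condition $\Lambda\ge3\log\log m$.

*Proof.* The lower bounds are Theorems 6 and 10, since $\Gamma\le\max\{1,\log m\}$.

For the upper bound in (1), one kernel suffices if $J^*\ge Cm/A$. Otherwise apply Theorem 12 to a global minimizer, with $R^2=2Cm/A$ and $\varepsilon=1/4$.

For (2), Theorem 12 with $R^2=2Cm$ and $\varepsilon=1-A^{-1/2}$ gives $k^*\lesssim_{A,C}F_\Lambda(\sqrt m)$. To bring in the dimension, put $v=\sigma^2$ and use the standard Fourier representation
$$Q_\mu\big(1/(2v)\big)=\Big(\frac v{2\pi}\Big)^{n/2}\int e^{-v\|\xi\|^2/2}|\hat\mu(\xi)|^2\,d\xi .$$
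The integral is log-convex in $v$. On an interval $[v_0,v_1]$ with $v_1/v_0\le1+\theta$, the function $\log v$ exceeds its chord by at most $\theta^2/8$. On that interval, $Q_\mu$ is thus at most $e^{n\theta^2/16}$ times the larger of its endpoint values.

Take $\theta=4\sqrt{(\log A)/n}$ and cover the range of $v$ by $O_A(\Lambda\sqrt n)$ such intervals. Keep the smallest and largest candidate in each. For every $\mu$, the maximum of $Q_\mu$ over the candidates decreases by a factor at most $A$. Apply Lemma 2(2) and (3) to the error-free points of a global minimizer; if they lack a label, one kernel suffices. This gives $k^*\lesssim_A\Lambda\sqrt n$. ∎

## 6. Conclusion

We have quantified the sparsity available to the MKL-$L_{0/1}$-SVM with Gaussian kernels. For $C>1$ and even $m\ge6$, the unique global minimizer can use $m-1$ kernels with arbitrary weights. For fixed $C$, any fixed factor $A>1$ can be attained with $O(\sqrt m)$ kernels, and this order is necessary when the bandwidths are unrestricted. Theorem 13 gives the dependence on the spread and the dimension.

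Two questions remain. Our lower bound in prescribed dimension assumes $\Lambda\ge3\log\Gamma$, and we do not know whether this can be dropped. We also have not determined the sharp dependence on $A-1$ as $A\to1$, which governs the passage from $\sqrt m$ to $m-1$ kernels.
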